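# CREST: Asymptotically Power-Optimal Strong-FWER Testing for Independent Blocks with Strong Signals

Claude

*Autonomous unpublished manuscript*

## Abstract

The BOOST procedure of Dubey and Huo tests $B$ blocks of three hypotheses under strong family-wise error rate (FWER) control, and maximizes average power among rules that treat each block separately. We determine how much more power is available without that restriction. We assume independent $p$-values, a fixed block size, i.i.d. block types, and a diverging expected number of alternatives. We introduce CREST (Cross-block REflection-calibrated Stratified Testing), a linear-time rule whose finite-sample validity needs no knowledge of the alternatives, and prove three results.

(i) For non-increasing alternative densities, the best average power among rules valid under arbitrary alternatives is $\alpha+(1-\alpha)\Psi$, up to an explicit error that vanishes in a strong-signal regime. The number $\Psi$ is read off the block density with one $p$-value reflected. CREST attains $\Psi$, and a coin toss supplies the rest.

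(ii) For Gaussian shifts of a common size $\theta\asymp\sqrt{\log B}$, rules that know $\theta$ have the same limiting optimum, for every distribution of truth patterns.

(iii) In that Gaussian model, let each block of three be wholly active with probability at most $1/2$, and wholly null otherwise. Then BOOST and Bonferroni both have power $\Phi(\theta-\sqrt{2\log B})+o(1)$, whereas $\Psi=\Phi(\sqrt3\,\theta-\sqrt{2\log B})+o(1)$. So BOOST needs asymptotically three times the optimal sample size, and no monotone rule lowers this factor.

*Keywords:* multiple testing; strong family-wise error rate; block separability; optimal power; mirror methods.

## 1 Introduction

Hypotheses often arrive in small groups, such as one gene measured in three cell types, and the members of a group tend to be true or false together. Dubey and Huo (2026a) exploit this with BOOST, which gives each block a share of the error budget and spends it optimally inside the block. They prove optimality among *block-separable* rules. The first version of their paper leaves open the distance to the best unrestricted rule and makes no claim against monotone rules. We find both distances for many independent blocks with strong Gaussian signals.

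Four lines of earlier work bear on the question.

*(i) Objective-driven testing* (Rosset et al., 2022; Dubey and Huo, 2026b) characterizes the unrestricted optimum for a known alternative density through a dual program. Its value is computed numerically, one instance at a time.

*(ii) Screening and stratification* reduce multiplicity using side information. Screening one coordinate by the others underlies replicability analysis and cross-screening (Bogomolov and Heller, 2018; Zhao et al., 2018; Wang et al., 2022; Tran, 2026). Yu and Guo (2026) apply adaptive Bonferroni within strata of a screening statistic.

*(iii) Mirror methods* calibrate small $p$-values against large ones (Barber and Candès, 2015; Lei and Fithian, 2018). Janson and Su (2016) and Duan et al. (2020) use the idea for FWER control.

*(iv) Sharp thresholds* are known for sparse sequences without block structure (Arias-Castro and Chen, 2017; Gao and Stoev, 2020; Abraham et al., 2024).

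Our procedure combines (ii) and (iii), and its closest relatives are those of Yu and Guo and of Duan et al. The new results are the formula for optimal power, the upper bounds over all valid rules, and the proof that this combination meets them. We know of no earlier such results for blocks that may be null or active.

**Our contributions.** All power statements assume independent $p$-values and i.i.d. block types.

- **A reflection formula for optimal power.** Theorem 3.2 gives finite-sample upper and lower bounds for rules valid under arbitrary alternatives. They hold for all non-increasing densities, which may vary between and within blocks, and they match in a strong-signal regime.
- **No gain from knowing a common Gaussian shift.** For $\theta\asymp\sqrt{\log B}$, Theorem 3.5 extends the upper bound to rules that need only be valid at the true $\theta$.
- **The price of separability.** In that Gaussian model, with wholly null or wholly active blocks of three and at most half active, the best separable and monotone rules need $\theta^2\approx2\log B$. The optimum needs $\theta^2\approx\frac23\log B$. Three is the largest possible ratio when each coordinate is null with probability bounded away from zero (Corollaries 3.7 and 3.8).

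The gain uses independence across blocks, as does the Šidák version of BOOST. The Bonferroni version of BOOST tolerates arbitrary cross-block dependence, and we claim no improvement in that setting.

## 2 Preliminaries and Problem Formulation

### 2.1 Block model and power

There are $K=mB$ hypotheses with $p$-values $U_{b,i}$, where $b\in[B]$ is the block, $i\in[m]$ is the *column*, and $m\ge2$. A rule $D$, possibly randomized, sets $D_{b,i}=1$ when it rejects. The level is $\alpha\in(0,1)$.

A *design* is a finite list of block types $\omega$ with probabilities $w_\omega$. A type specifies a truth pattern $h_\omega\in\{0,1\}^m$ and non-increasing densities $g_{\omega,1},\dots,g_{\omega,m}$ on $(0,1)$, with $g_{\omega,i}\equiv1$ when $h_{\omega,i}=0$. Blocks draw their unobserved types independently, and given the types all $p$-values are independent. One block therefore has density
$$f(u)=\sum_\omega w_\omega\prod_{i=1}^m g_{\omega,i}(u_i).$$

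**Power.** Let $s_i=B\sum_\omega w_\omega h_{\omega,i}$ be the expected number of alternatives in column $i$, and let $S=\sum_i s_i>0$. Average power is
$$\Pi(D)=S^{-1}\,\mathbb E[\text{number of true rejections}].$$
We write $\mathbb P^*$ for the law of a typical alternative and its block: draw $(\Omega,I)=(\omega,i)$ with probability $Bw_\omega h_{\omega,i}/S$, then draw $U$ from type $\Omega$.

**Special designs.** A design has *common density* $g$ if every alternative has density $g$, whose distribution function we denote by $G$. Such a design is *aligned* if each block is wholly active with probability $s/B$ and wholly null otherwise.

### 2.2 Target problem: optimal power in four classes

We seek $\sup\Pi$ over each of the following classes. Competing rules may be tailored to the design.

- $\mathfrak D_{\rm free}$ contains the rules with FWER at most $\alpha$ whenever the null $p$-values are i.i.d. uniform and independent of the others. The non-null $p$-values may have any joint law. Holm's, Hochberg's and Hommel's procedures are members.
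- $\mathfrak D_g\supseteq\mathfrak D_{\rm free}$ requires FWER at most $\alpha$ only under the $2^K$ product laws with uniform nulls and alternatives of density $g$.
- $\mathfrak D_{\rm sep}\subseteq\mathfrak D_g$ contains the rules that test block $b$ from its own data at strong-FWER level $\alpha_b$, where $\prod_b(1-\alpha_b)\ge1-\alpha$. Any randomization is independent across blocks. This covers both budgets used by BOOST.
- $\mathfrak D_{\rm mon}\subseteq\mathfrak D_g$ contains the rules for which lowering $p$-values never removes a rejection, for each value of the randomization.

In an aligned design, the power of a separable rule equals its average power when all $K$ hypotheses are false. That is BOOST's objective. For $m=3$, BOOST is thus optimal in $\mathfrak D_{\rm sep}$ for every aligned design.

## 3 Main Result

### 3.1 A stratified reflection rule

The *companions* of hypothesis $(b,i)$ are the other $p$-values in its block, $Z_{b,i}=(U_{b,j})_{j\ne i}$. CREST compares each hypothesis with those in its column that have similar companions.

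> **Algorithm 1 (CREST).**
> **Input:** the $p$-values, the level $\alpha$, and disjoint Borel strata $C_1,\dots,C_J\subseteq[0,1]^{m-1}$.
> 1. Set $a=\alpha/(mJ)$.
> 2. For each $(b,i)$ whose companions lie in a stratum, let $M_{b,i}$ be the largest $U_{b',i}$ over blocks $b'\ne b$ with $Z_{b',i}$ in the same stratum. Set $M_{b,i}=0$ if there is no such block.
> 3. Reject each such $(b,i)$ for which $U_{b,i}\le a(1-M_{b,i})$.

For an integer $\ell\ge3$, *CREST at resolution $\ell$* uses the boxes
$$\prod_{j=1}^{m-1}\bigl(e^{-(k_j+1)/\ell},\,e^{-k_j/\ell}\bigr],\qquad k_j\in\{0,\dots,\ell^2-1\},$$
and one more stratum for the remainder, so that $J=\ell^{2m-2}+1$. Geometric grids for monotone densities go back to Birgé (1987). Only the two largest $p$-values of each column and stratum need to be stored, so the cost is $O(K+J)$ for fixed $m$.

### 3.2 Finite-sample validity

**Theorem 3.1 (Strong-FWER control).** *Suppose that, for each $i$, the true-null $p$-values of column $i$ are independent and super-uniform conditionally on all other $p$-values. Then, for any strata, CREST makes at most $\alpha$ false rejections in expectation. In particular it belongs to $\mathfrak D_{\rm free}$.*

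See Appendix S2.1 for the proof.

### 3.3 Optimal power within $\mathfrak D_{\rm free}$

Let $u^{(i)}$ be $u$ with $u_i$ replaced by $1-u_i$. Define
$$\rho_i(u)=B\,u_1\cdots u_m\,f(u^{(i)}),\qquad \Psi=\mathbb P^*\{\rho_I(U)\le1\}.$$
The function $\rho_i$ is the intensity of reflected blocks on the logarithmic scale. Informally, $\Psi$ is the fraction of alternatives whose mirror image falls where no data are expected.

Two quantities control the error:
$$\kappa=\mathbb E^*\Bigl[\sup_{0<u<1}u\,g_{\Omega,I}(u)\Bigr],\qquad \tau=\mathbb P^*\Bigl\{\min_jU_j\le e^{-\ell}\Bigr\}.$$
The first is the average peak density of a non-null log $p$-value. For a Gaussian shift $\theta$ it is at most $1/\theta$ (Lemma S1).

**Theorem 3.2 (Reflection formula).** *Fix any design and any integer $\ell\ge3$.*

*(i) Every $D\in\mathfrak D_{\rm free}$ satisfies*
$$\Pi(D)\le\alpha+(1-\alpha)\Psi+(m+2)\kappa\log\ell+\tau+\frac3\ell+\sqrt{\frac mS}.$$

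*(ii) CREST at resolution $\ell$ satisfies*
$$\Pi(\mathrm{CREST})\ge\Psi-\kappa\log\frac{mJ}{\alpha}-\tau-\frac{m+1}{\ell}.$$

See Appendix S2.2 for the proof.

Rejecting everything with probability $\alpha$ is valid and ignores the data. This coin toss accounts for the whole leading-order difference between the two bounds.

**Corollary 3.3 (Limiting optimum).** *Fix $m$ and $\alpha$. Along any sequence of designs and resolutions with $S\to\infty$, $\ell\to\infty$, $\kappa\log\ell\to0$ and $\tau\to0$,*
$$\sup_{\mathfrak D_{\rm free}}\Pi=\alpha+(1-\alpha)\Psi+o(1).$$
*Up to $o(1)$, the supremum is attained by rejecting everything with probability $\alpha-\alpha/\ell$ and otherwise running CREST at level $\alpha/\ell$.*

See Appendix S2.3 for the proof.

### 3.4 Gaussian signals of known size

Theorem 3.2(i) uses validity under alternatives other than the true ones. A rule built for a known $g$, as BOOST is, might escape that bound. For a common Gaussian shift it cannot.

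Write $\phi$ and $\Phi$ for the standard normal density and distribution function, and let $\bar\Phi=1-\Phi$.

**Assumption 3.4 (Gaussian regime).** The scores $X_{b,i}=\bar\Phi^{-1}(U_{b,i})$ are $N(0,1)$ for nulls and $N(\theta,1)$ for alternatives. The values $m$ and $\alpha$ are fixed, $B\to\infty$ and $S\to\infty$, and $\theta/\sqrt{\log B}$ stays in a compact subset of $(0,\infty)$. The resolution is $\ell=\lceil\log^2B\rceil$.

Let $n_\zeta$ be the expected number of blocks with truth pattern $\zeta\in\{0,1\}^m$. These numbers may vary arbitrarily with $B$. Put $\lambda(n)=\sqrt{2\log\max(n,1)}$ and
$$\Gamma=\mathbb P^*\Bigl\{X_I+\theta>\lambda(s_I),\ \text{ and }\ \|X-\theta\zeta\|>\lambda(n_\zeta)\text{ for all }\zeta\text{ with }\zeta_I=0\Bigr\}.\tag{1}$$

**Theorem 3.5 (Unrestricted Gaussian optimum).** *Under Assumption 3.4, we have $\Psi=\Gamma+o(1)$ and $\Pi(\mathrm{CREST})\ge\Gamma-o(1)$. Moreover, both $\sup_{\mathfrak D_g}\Pi$ and $\sup_{\mathfrak D_{\rm free}}\Pi$ equal*
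$$\alpha+(1-\alpha)\Gamma+o(1).$$

See Appendix S2.4 for the proof.

The second condition in (1) separates a block from the nulls that are present. The first separates it from nulls that could be planted among the alternatives without being detected.

### 3.5 The price of separability and of monotonicity

When $\kappa$ is small, separable rules stay close to Bonferroni, whose power is $G(\alpha/K)$. If nulls are not rare, so do monotone rules, apart from the coin toss.

**Proposition 3.6 (Ceilings for the restricted classes).** *Fix a design with common density $g$, and let $\bar\alpha=-\log(1-\alpha)$.*

*(i) Every $D\in\mathfrak D_{\rm sep}$ satisfies $\Pi(D)\le G(\bar\alpha/B)\le G(\alpha/K)+\kappa\log(m\bar\alpha/\alpha)$.*

*(ii) If $B-s_i\ge\pi_0B>0$ for all $i$, then for every $D\in\mathfrak D_{\rm mon}$ and every $\ell\ge3$,*
$$\Pi(D)\le\alpha+(1-\alpha)G(\alpha/K)+\kappa\log\frac{m\ell^2}{\alpha\pi_0}+\frac2\ell+\sqrt{\frac mS}.$$

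See Appendix S2.5 for the proof. Part (i) applies the Neyman–Pearson ceiling of Dubey and Huo (2026a) to each block.

**Corollary 3.7 (Aligned blocks).** *Under Assumption 3.4, take an aligned design with $s\le B/2$. Let $(\xi_1,\bar\xi)$ be jointly normal with standard marginals and correlation $1/\sqrt m$. The optimal powers, up to $o(1)$, are as follows.*

| Class | Optimal power |
|---|---|
| $\mathfrak D_{\rm sep}$ | $\Phi(\theta-\lambda(B))$ |
| $\mathfrak D_{\rm mon}$ | $\alpha+(1-\alpha)\,\Phi(\theta-\lambda(B))$ |
| $\mathfrak D_{\rm free}$ and $\mathfrak D_g$ | $\alpha+(1-\alpha)\,\mathbb P\{\xi_1>\lambda(s)-2\theta,\ \bar\xi>\lambda(B)-\sqrt m\,\theta\}$ |

*For $m\le3$, the last probability equals $\Phi(\sqrt m\,\theta-\lambda(B))+o(1)$.*

Since $\theta^2$ is proportional to the sample size behind each test, ratios of thresholds in $\theta^2$ are ratios of sample sizes. On the scale $\theta^2=2r\log B$, the separable threshold is $r=1$.

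**Corollary 3.8 (Sharp thresholds).** *Under Assumption 3.4, let $\theta^2=2r\log B$ with $r>0$ fixed.*

*(i) If $B-s_i\ge\pi_0B$ for all $i$ and a fixed $\pi_0>0$, then $\sup_{\mathfrak D_g}\Pi\to\alpha$ whenever $r<1/m$.*

*(ii) Suppose the design is invariant under permutations of the columns. Let $N_j$ be the expected number of blocks with exactly $j$ nulls. Assume that $N_j=o(N_0)$ for $0<j<m$, and that $\log\max(N_j,1)/\log B\to\beta_j$ for $0\le j\le m$. Put*
$$r^*=\max\Bigl\{\frac{\beta_0}4,\ \max_{1\le j\le m}\frac{\beta_j}{j}\Bigr\}.$$
*Then $\Pi(\mathrm{CREST})\to1$ if $r>r^*$, and $\sup_{\mathfrak D_g}\Pi\to\alpha$ if $r<r^*$.*

See Appendix S2.6 for the proofs of both corollaries.

For aligned designs with $s=B^{\beta+o(1)}\le B/2$, the threshold is $r^*=\max(1/m,\beta/4)$. The saving is therefore a factor of $m$ for $m\le4$. When a fixed fraction of blocks is active, it stays at four for all larger blocks.

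Part (ii) also measures the effect of misalignment. For $m=3$ and $\beta_3=1$, the factor of three survives $B^{1/3}$ blocks with one null and $B^{2/3}$ blocks with two. The saving disappears at $\beta_1=1$.

**Remark 3.9 (Where the constants come from).** The following count is heuristic and is not used in the proofs. In an aligned design, a typical alternative has $p$-value about $B^{-r}$. Its stratum holds about $B^{1-(m-1)r}$ null blocks, which gives the condition $r>1/m$. An active block interferes only if its score is below $-\theta$. About $sB^{-4r}$ blocks do so, which gives $r>\beta/4$.

By the same count, dividing the level by the stratum size would require $r>\beta$. Dividing it by the number of $p$-values above a fixed cutoff would require $r>\beta/2$. Neither reaches $1/3$ when $\beta=1$.

## 4 Examples

### 4.1 A finite-sample comparison

Take an aligned Gaussian design with $m=3$, $B=10^4$, $s=5000$, $\theta=3.5$ and $\alpha=0.05$. By Proposition 3.6(i), every separable rule has power at most $\Phi(3.5-4.41)<0.19$.

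Run CREST with a single stratum, in which the two companion scores sum to more than $3.5\sqrt2$. Then $a=1/60$, and an alternative enters the stratum with probability $\Phi(7/\sqrt2-3.5)>0.926$. If its $p$-value is $av$ with $v\le1$, a union bound shows that another block prevents its rejection with probability at most
$$e(v)=5000\bigl\{\bar\Phi(3.5)\,v+\Phi(\Phi^{-1}(v)-3.5)\bigr\}.$$

Its own score is independent of its companions.

- With probability above $0.535$, the score exceeds $3.41$. Then $v<0.02$ and $e(v)<0.024$.
- With probability above $0.246$, the score lies in $(2.72,3.41]$. Then $v<0.2$ and $e(v)<0.27$.

Hence
$$\Pi(\mathrm{CREST})>0.926\,(0.535\times0.976+0.246\times0.73)>0.64.$$

### 4.2 A non-Gaussian family

Take an aligned design with $s=B^\beta/2$, where $0<\beta\le1$. Let $g(u)=\kappa u^{\kappa-1}$ with $\kappa=1/(r\log B)$, which is also the value of $\kappa$ in Section 3.3. For $\ell=\lceil\log^2B\rceil$ we have $\tau\le me^{-\kappa\ell}\to0$, so Corollary 3.3 applies.

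Under $\mathbb P^*$, $U_j=B^{-rE_j}$ with $E_j$ i.i.d. standard exponential. Substituting into $\rho_1$ gives
$$\frac{\log\rho_1(U)}{\log B}=\max\Bigl\{1-r\sum_jE_j,\ \beta-rE_1\Bigr\}+o_P(1).$$
Thus $\Psi\to\mathbb P\{\sum_jE_j>1/r,\ E_1>\beta/r\}$, while the separable optimum tends to $e^{-1/r}$. The first limit is larger exactly when $\beta<1$. The gain in dense designs therefore depends on the shape of the alternative density.

## 5 Discussion and Outlook

For independent blocks and strong signals, the best power of a model-free rule is determined by the block density at the reflected $p$-values. For a common Gaussian shift, knowing the model adds nothing in the limit. In aligned Gaussian designs, optimizing inside each block leaves Bonferroni's limiting power curve unchanged. Comparing blocks with one another lowers the required sample size by a factor of three when $m=3$.

**Limitations.** Validity rests on the conditional independence in Theorem 3.1, which excludes correlated contrasts with a shared control. Optimality is asymptotic, and Theorem 3.2 is uninformative unless $\kappa\log\ell$ is small. The fine grid is too costly at practical sizes, where few strata should be used, as in Section 4.1. We claim no advantage at the small block counts and truncated-normal alternatives in BOOST's simulations.

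**Extensions.** Three questions remain open here: the optimum in $\mathfrak D_g$ for a general known density, the effect of within-block correlation, and the rate at which the limits are approached.

---

# Supplementary Material

For a column $i$ with $s_i>0$, let $\mathbb P_i=\mathbb P^*(\,\cdot\mid I=i)$. Let $\Pi_i(D)$ be the expected number of true rejections in column $i$, divided by $s_i$. Then
$$\Pi=\sum_i\frac{s_i}S\,\Pi_i,\qquad \mathbb P^*=\sum_i\frac{s_i}S\,\mathbb P_i,\qquad \sum_i\frac{s_i}S\,s_i^{-1/2}\le\sqrt{\frac mS}.\tag{2}$$
The last inequality is Cauchy–Schwarz. We prove bounds one column at a time and average them using (2).

## S1 Auxiliary lemmas

**Lemma S1 (Density bounds).**

*(a) A non-increasing density on $(0,1)$ satisfies $ug(u)\le1$.*

*(b) If $t\ge0$ is a measurable function of $I$ and the companions of $U_I$, then $\mathbb P^*\{t\le U_I\le\Lambda t\}\le\kappa\log\Lambda$ for every $\Lambda\ge1$.*

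*(c) For a Gaussian shift $\theta>0$, $\sup_u ug(u)\le1/\theta$.*

*Proof.* (a) We have $ug(u)\le\int_0^ug\le1$.

(b) Condition on $(\Omega,I)$ and the companions. Then integrate the bound $g_{\Omega,I}(u)\le u^{-1}\sup_vv\,g_{\Omega,I}(v)$ over $[t,\Lambda t]$.

(c) With $u=\bar\Phi(x)$, we have $ug(u)=\bar\Phi(x)e^{\theta x-\theta^2/2}$. For $x\ge\theta/2$, the bound $\bar\Phi(x)\le\phi(x)/x$ makes this at most $2\phi(0)/\theta$. For $0\le x<\theta/2$, the bound $\bar\Phi(x)\le\frac12e^{-x^2/2}$ makes it at most $\frac12e^{-\theta^2/8}$. For $x<0$ it is at most $e^{-\theta^2/2}$. Each of these three values is at most $1/\theta$. ∎

The next lemma bounds power by a second model that produces nearly the same data, but under which most rejections outside a set $A$ are too risky.

**Lemma S2 (Posterior-odds bound).** *Fix a design, a rule $D$, and a column $i$ with $s=s_i>0$. Under a second law $\mathbb Q$, let the blocks be i.i.d., each with data $u$ and a label $y\in\{0,1\}$ having joint density $q_y(u)$. Suppose that:*

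*(a) $\mathbb Q\{D_{b,i}=1\text{ for some }b\text{ with }y_b=0\}\le\alpha$;*

*(b) the laws of the whole $p$-value array under the design and under $\mathbb Q$ are within $\epsilon$ in total variation;*

*(c) $q_0\ge(L/s)\,q_1$ outside a measurable set $A$, for some $L>0$.*

*Then*
$$\Pi_i(D)\le\alpha+(1-\alpha)\mathbb P_i(A)+\epsilon+2L^{-1/2}+s^{-1/2}.$$

*Proof.* Let $k$ count the column-$i$ rejections in blocks whose data lie outside $A$, and let $E=\{k>s/\sqrt L\}$.

Under $\mathbb Q$, the labels are independent given the data and the randomization. By (c), on $E$ the conditional probability that all $k$ of these blocks have label $1$ is at most
$$(1+L/s)^{-k}\le(1+kL/s)^{-1}\le(1+\sqrt L)^{-1}.$$
By (a), it follows that $\mathbb Q(E)\le\alpha(1+L^{-1/2})$. By (b), $\mathbb P(E)\le\alpha+L^{-1/2}+\epsilon$ under the design.

Let $N_{\rm in}$ and $N_{\rm out}$ count the column-$i$ alternatives whose blocks lie inside and outside $A$. The number of true rejections in column $i$ is at most
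$$N_{\rm in}+N_{\rm out}\mathbf 1_E+s/\sqrt L.$$
Put $\psi=\mathbb P_i(A)$, so that $\mathbb EN_{\rm in}=s\psi$. The variable $N_{\rm out}$ is binomial with mean $s(1-\psi)$ and variance at most $s$. Hence $\mathbb E[N_{\rm out}\mathbf 1_E]\le s(1-\psi)\mathbb P(E)+\sqrt s$. Take expectations and divide by $s$. ∎

## S2 Proofs of the main-text results

### S2.1 Proof of Theorem 3.1

Fix $i$ and condition on all $p$-values except the true nulls of column $i$. This fixes the stratum of every hypothesis in that column.

Consider a stratum with $k\ge1$ true nulls, and let $(b,i)$ be one of them. Let $M'$ be the largest $p$-value among the other $k-1$, with $M'=0$ if $k=1$. Then $M'\le M_{b,i}$, and $M'$ is independent of $U_{b,i}$. Also $\mathbb P(M'\le x)\le x^{k-1}$ on $[0,1]$. Hence
$$\mathbb P(D_{b,i}=1)\le a\,\mathbb E[1-M']=a\int_0^1\mathbb P(M'\le x)\,dx\le\frac ak.$$
Each of the $mJ$ pairs of a column and a stratum thus contributes at most $a$ to the expected number of false rejections. ∎

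### S2.2 Proof of Theorem 3.2

Fix $i$, and put $s=s_i$ and $p=s/B$. Write a block as $(v,z)$, where $v=u_i$ and $z$ is the vector of companions. Let $|z|=\prod_jz_j$. The block density splits as
$$f(v,z)=(1-p)f_0(z)+pf_1(v,z),$$
where $f_1$ is the density under $\mathbb P_i$. Both $f$ and $f_1$ are non-increasing in each coordinate, and $f_1(v,z)\le1/(v|z|)$ by Lemma S1(a).

The function $\rho_i(v,z)=Bv|z|f(1-v,z)$ is non-decreasing in $v$ and tends to $0$ as $v\downarrow0$. Define
$$t(z)=\sup\{v\in(0,1):\rho_i(v,z)\le1\}\in(0,1].$$
The sets $\{\rho_i\le1\}$ and $\{v<t(z)\}$ agree up to a null set.

**Part (i).** We relabel part of $f$ as null. This is a conditional and approximate version of extracting the largest uniform component of a density (Genovese and Wasserman, 2004).

*The relabelled component.* Let $\mathcal Z=\{z\in(e^{-\ell},1)^{m-1}:t(z)<1\}$, and set
$$\nu(z)=\frac{\mathbf 1_{\mathcal Z}(z)}{B\,\ell^m\,t(z)\,|z|}.$$
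Take $z\in\mathcal Z$ and $v<1-t(z)$. For every $v'\in(t(z),1-v)$,
$$f(v,z)\ge f(1-v',z)>\frac1{Bv'|z|}.$$
Letting $v'\downarrow t(z)$ gives $f(v,z)\ge\nu(z)$. So $\nu$ can exceed $f$ only where $v\ge1-t(z)$, and
$$\gamma:=\iint(\nu-f)_+\,dv\,dz\le\int\nu(z)t(z)\,dz\le\frac{\ell^{m-1}}{B\ell^m}=\frac1{B\ell}.$$

*The second model.* Let $\bar\nu(z)=\max\{\nu(z),(1-p)f_0(z)\}$, and define
$$q_0(v,z)=\frac{\bar\nu(z)}{1+\gamma},\qquad q_1(v,z)=\frac{(f(v,z)-\bar\nu(z))_+}{1+\gamma}.$$
Since $(1-p)f_0\le f$, we have $q_0+q_1=\max(f,\nu)/(1+\gamma)$. This is a probability density. We check the three conditions of Lemma S2.

(a) The function $q_0$ does not depend on $v$. Given the labels, the column-$i$ entries with label $0$ are therefore i.i.d. uniform and independent of all other entries. Treat these entries as the true nulls and apply the definition of $\mathfrak D_{\rm free}$.

(b) Since $q_0+q_1\ge f/(1+\gamma)$, the total variation distance for one block is at most $\gamma$. For the array it is at most $B\gamma\le1/\ell$.

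(c) Let $A=\{v<\ell^{m+2}t(z)\}\cup\{\min_jz_j\le e^{-\ell}\}$. Outside $A$ we have $z\in\mathcal Z$. Since $(f-\bar\nu)_+\le pf_1\le p/(v|z|)$, outside $A$
$$\frac{q_0}{q_1}\ge\frac{\nu(z)\,v|z|}{p}=\frac{v}{s\,\ell^m\,t(z)}\ge\frac{\ell^2}s.$$

Apply Lemma S2 with $L=\ell^2$ and $\epsilon=1/\ell$, and average over columns. By Lemma S1(b), the average of $\mathbb P_i(A)$ is at most $\Psi+(m+2)\kappa\log\ell+\tau$. This proves (i).

**Part (ii).** Condition on $(b,i)$ being an alternative with block data $(v,z)$, and put $z^-=e^{-1/\ell}z$. Suppose that $\min_jz_j>e^{-\ell}$ and $v<a\,t(z^-)$. In particular $v/a<1$.

Every point of the box containing $z$ is coordinatewise at least $z^-$. Because $\ell\ge3$, the $j$th side of the box has length at most
$$e^{1/\ell}(e^{1/\ell}-1)\,z_j^-\le2z_j^-/\ell.$$

CREST fails to reject only if another block has companions in this box and a column-$i$ entry above $1-v/a$. The other blocks are i.i.d. with density $f$. By monotonicity of $f$, the failure probability is at most
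$$B\,\frac va\,\Bigl(\frac2\ell\Bigr)^{m-1}|z^-|\,f\Bigl(1-\frac va,\,z^-\Bigr)=\Bigl(\frac2\ell\Bigr)^{m-1}\rho_i\Bigl(\frac va,\,z^-\Bigr)\le\frac2\ell.$$
Writing $(V,Z)$ for a block under $\mathbb P_i$, we obtain
$$\Pi_i(\mathrm{CREST})\ge\mathbb P_i\{V<a\,t(Z^-)\}-\mathbb P_i\Bigl\{\min_jZ_j\le e^{-\ell}\Bigr\}-\frac2\ell.$$

Extend $f_1$ by zero outside the unit cube. The density of $(V,Z^-)$ is
$$e^{(m-1)/\ell}f_1(v,e^{1/\ell}z)\le e^{(m-1)/\ell}f_1(v,z).$$
Its total variation distance from $f_1$ is therefore at most $1-e^{-(m-1)/\ell}\le(m-1)/\ell$. At this cost we may replace $Z^-$ by $Z$. By Lemma S1(b), the column average of $\mathbb P_i\{V<a\,t(Z)\}$ is at least $\Psi-\kappa\log(1/a)$. This proves (ii). ∎

### S2.3 Proof of Corollary 3.3

Theorem 3.2(i) gives the upper bound. The stated rule has FWER at most $(\alpha-\alpha/\ell)+\alpha/\ell=\alpha$ by Theorem 3.1. Since $\log(mJ\ell/\alpha)=O(\log\ell)$, Theorem 3.2(ii) shows that its power is at least $\alpha+(1-\alpha)\Psi-o(1)$. ∎

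### S2.4 Proof of Theorem 3.5

We work with scores and take $B$, hence $\theta$, large. Let $\delta=\theta^{-1/2}$. For real $c$, let $\Gamma(c)$ be the probability in (1) with every threshold $\lambda(\cdot)$ replaced by $\lambda(\cdot)+c$. Under $\mathbb P^*$, write $X=\theta H+\xi$, where $H$ is the truth pattern and $\xi\sim N(0,I_m)$ is independent of $(H,I)$.

**Step 1: $\Gamma(c)=\Gamma+o(1)$ uniformly over $|c|\le2\delta$.** If $\zeta_I=0$, then $d=\|H-\zeta\|\ge1$ because $H_I=1$. Let $e=(H-\zeta)/d$. On the event $\|\xi\|^2\le\sqrt\theta$, whose probability tends to one,
$$0\le\|X-\theta\zeta\|-\bigl(\theta d+\langle e,\xi\rangle\bigr)\le\frac{\|\xi\|^2}\theta\le\delta.$$
On this event each statistic in (1) is within $\delta$ of a variable that, given $(H,I)$, is normal with variance one. The probability that any of these $2^{m-1}+1$ statistics lies within $2\delta$ of its threshold is therefore $o(1)$.

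**Step 2: $\Psi\ge\Gamma-o(1)$.** Reflecting a $p$-value changes the sign of its score. It follows that
$$\rho_i(U)\le\prod_{j=1}^m\frac{\bar\Phi(X_j)}{\phi(X_j)}\cdot\Bigl(\sum_{\zeta:\,\zeta_i=0}n_\zeta\,e^{-\|X-\theta\zeta\|^2/2}+s_i\,e^{-(X_i+\theta)^2/2}\Bigr).$$
The ratio $\bar\Phi/\phi$ is decreasing and $X_j\ge\xi_j$, so the product is $O_P(1)$.

Take $i=I$. Suppose that the event defining $\Gamma(\delta)$ holds and that $X_I\ge\theta/2$. Each term in the bracket then has the form $ne^{-R^2/2}$ with $R>\lambda(n)+\delta$ and $R\ge\theta/2$. Such a term is at most $e^{-\delta R/2}\le e^{-\sqrt\theta/4}$. Since $\mathbb P^*(X_I\ge\theta/2)\to1$, we get $\Psi\ge\Gamma(\delta)-o(1)=\Gamma-o(1)$.

**Step 3: the upper bound over $\mathfrak D_g$.** Fix $i$ and put $s=s_i$. Define
$$t=\min\{\lambda(s)-\theta,\ \theta+\theta^{1/8}\},\qquad N=\begin{cases}e^{(t-\delta)^2/2}&\text{if }t\ge\theta-\theta^{1/8},\\[2pt]0&\text{otherwise.}\end{cases}$$
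When $N>0$, we have $s\ge e^{(t+\theta)^2/2}\ge N$.

To define $\mathbb Q$, draw each block's pattern from the design. Then switch each alternative in column $i$ to a null, independently with probability $N/s$, and generate the scores. The label of a block is its resulting truth value in column $i$. This law is a mixture of the $2^K$ Gaussian product laws, so condition (a) of Lemma S2 holds for every $D\in\mathfrak D_g$.

For condition (b) we use the second-moment method for sparse mixtures (Ingster, 1997; Donoho and Jin, 2004). Let $f_+$ be the density of the companion scores given an alternative in column $i$. The switch changes the block density by
$$\frac NB\,\{\phi(x_i)-\phi(x_i-\theta)\}\,f_+(x_{-i}).$$
The original block density is at least $(s/B)\,\phi(x_i-\theta)f_+(x_{-i})$. So the $\chi^2$ divergence for one block satisfies $B\chi^2\le N^2e^{\theta^2}/s$. When $N>0$,
$$\log\frac{N^2e^{\theta^2}}s\le\frac{(t-\theta)^2}2-2t\delta+\delta^2\le\frac{\theta^{1/4}}2-\sqrt\theta+1\longrightarrow-\infty.$$
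The divergence for the array, $(1+\chi^2)^B-1$, tends to zero. Thus (b) holds with $\epsilon=o(1)$.

For condition (c), let $\phi_m$ be the standard normal density on $\mathbb R^m$. We have
$$Bq_0(x)=\sum_{\zeta:\,\zeta_i=0}n_\zeta\,\phi_m(x-\theta\zeta)+N\phi(x_i)f_+(x_{-i}),$$
$$Bq_1(x)\le s\,\phi(0)f_+(x_{-i})\le s\,\phi(0)^m.$$
Therefore
$$\frac{s\,q_0(x)}{q_1(x)}\ge\sum_{\zeta:\,\zeta_i=0}n_\zeta\,e^{-\|x-\theta\zeta\|^2/2}+Ne^{-x_i^2/2}.\tag{3}$$

Let $A$ be the union of $\{|x_i-\theta|>\theta^{1/8}/2\}$ and the event defining $\Gamma(-2\delta)$ for $I=i$. If $x\notin A$, then $x_i\ge\theta/2$ and one of two cases holds.

- Some $\zeta$ with $\zeta_i=0$ has $R=\|x-\theta\zeta\|\le\lambda(n_\zeta)-2\delta$. Since $R\ge x_i$, its term in (3) is at least $e^{2\delta R}\ge e^{\sqrt\theta}$.
- We have $x_i\le\lambda(s)-\theta-2\delta$. Together with $|x_i-\theta|\le\theta^{1/8}/2$, this gives $N>0$ and $x_i\le t-2\delta$. The last term of (3) is then at least $e^{\delta x_i}\ge e^{\sqrt\theta/2}$.

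So (c) holds with $L=e^{\sqrt\theta/2}$. Lemma S2, the averaging in (2), and Step 1 give
$$\sup_{\mathfrak D_g}\Pi\le\alpha+(1-\alpha)\Gamma+o(1).$$

**Step 4: conclusion.** Lemma S1(c) gives $\kappa\log\ell\to0$. For large $B$, the inequality $U_j\le e^{-\ell}$ requires $X_j\ge\sqrt\ell\ge\log B$, so $\tau\to0$. Corollary 3.3 and the inclusion $\mathfrak D_{\rm free}\subseteq\mathfrak D_g$ now yield
$$\alpha+(1-\alpha)\Psi-o(1)\le\sup_{\mathfrak D_{\rm free}}\Pi\le\sup_{\mathfrak D_g}\Pi\le\alpha+(1-\alpha)\Gamma+o(1).$$
By Step 2, all four quantities agree up to $o(1)$, and so $\Psi=\Gamma+o(1)$. Theorem 3.2(ii) gives the claim for CREST. ∎

### S2.5 Proof of Proposition 3.6

**Part (i).** Fix a block $b$ and a pattern $h$ with $h_i=1$. Under the pattern obtained by setting $h_i=0$, the decision $D_{b,i}$ equals one with probability at most $\alpha_b$. The likelihood ratio between the two patterns is $g(u_i)$. By the Neyman–Pearson lemma, the rejection probability under $h$ is at most $G(\alpha_b)$.

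Hence $\Pi(D)\le B^{-1}\sum_bG(\alpha_b)$. The function $G$ is concave and non-decreasing, and $\sum_b\alpha_b\le-\sum_b\log(1-\alpha_b)\le\bar\alpha$. This gives the first inequality, and Lemma S1(b) gives the second.

**Part (ii).** Fix $i$, and modify the design by making every hypothesis outside column $i$ an alternative. Since $G(u)\ge u$, the two designs can be coupled so that column $i$ is unchanged and no $p$-value increases. By monotonicity of $D$, the modification does not decrease $\Pi_i(D)$.

Apply Lemma S2 to the modified design. Take $\mathbb Q$ to be that same design, with the truth values in column $i$ as labels. Condition (a) holds because $D\in\mathfrak D_g$, and (b) holds with $\epsilon=0$. By Lemma S1(a),
$$\frac{q_0}{q_1}=\frac{B-s_i}{s_i\,g(u_i)}\ge\frac{\pi_0Bu_i}{s_i}.$$
So (c) holds with $L=\ell^2$ and $A=\{u_i<\ell^2/(\pi_0B)\}$. By Lemma S1(b),
$$\mathbb P_i(A)\le G(\alpha/K)+\kappa\log\frac{m\ell^2}{\alpha\pi_0}.$$
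Averaging over columns completes the proof. ∎

### S2.6 Proofs of Corollaries 3.7 and 3.8

**Corollary 3.7.** Both $\bar\Phi^{-1}(\alpha/K)$ and $\bar\Phi^{-1}(\alpha/(\ell K))$ equal $\lambda(B)+o(1)$. Proposition 3.6 therefore gives the upper bounds in the first two rows. Bonferroni attains the first. The second is attained by the monotone rule that rejects everything with probability $\alpha-\alpha/\ell$ and otherwise applies Bonferroni at level $\alpha/\ell$.

For the third row, the only pattern with a null that occurs is $\zeta=0$, and $\lambda(B-s)=\lambda(B)+o(1)$. By Step 1 of Appendix S2.4,
$$\|X\|=\sqrt m\,\theta+\bar\xi+o_P(1),\qquad \bar\xi=m^{-1/2}\sum_j\xi_j.$$
Also $X_I+\theta=2\theta+\xi_I$. So $\Gamma$ equals the displayed probability up to $o(1)$, and Theorem 3.5 applies.

Now let $m\le3$. If $\lambda(B)\le1.9\,\theta$, the condition on $\xi_1$ fails with probability at most $\bar\Phi(0.1\,\theta)$. If $\lambda(B)>1.9\,\theta$, the condition on $\bar\xi$ holds with probability at most $\bar\Phi(0.1\,\theta)$. In both cases, dropping the condition on $\xi_1$ changes the probability by $o(1)$. ∎

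**Corollary 3.8.** (i) For each $i$, some $\zeta$ with $\zeta_i=0$ has $n_\zeta\ge2^{-m}\pi_0B$. For this pattern $\lambda(n_\zeta)=\lambda(B)+o(1)$, while
$$\|X-\theta\zeta\|\le\sqrt{mr}\,\lambda(B)+O_P(1).$$
Thus $\Gamma\to0$ when $r<1/m$, and Theorem 3.5 applies.

(ii) The assumptions give $\mathbb P^*\{H=(1,\dots,1)\}\to1$ and $s_i\sim N_0$. For each $i$ and each $j\ge1$ there is a pattern $\zeta$ with $j$ nulls and $\zeta_i=0$. Every such pattern has $n_\zeta=N_j/\binom mj$.

Divide the statistics and thresholds in (1) by $\lambda(B)$. The statistics converge in probability to $2\sqrt r$ and $\sqrt{jr}$. The corresponding thresholds converge to $\sqrt{\beta_0}$ and $\sqrt{\beta_j}$. Hence $\Gamma\to1$ if $r>r^*$ and $\Gamma\to0$ if $r<r^*$. Theorem 3.5 completes the proof. ∎
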